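# On the Universality of Weak Admissibility in Abstract and Non-Flat Assumption-Based Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine what weak admissibility can express in finite argumentation frameworks. The notion was recently lifted from Dung's frameworks (AFs) to non-flat assumption-based argumentation (ABA), which offers collective attacks and supports. We show that plain AFs are already universal: a finite family of finite sets is the family of weakly admissible sets of some AF if and only if it contains the empty set. We also characterize the families that AFs realize under weakly preferred, weakly grounded and weakly complete semantics.

Our main theorem makes the realization efficient. From any quantified Boolean formula, one can compute in polynomial time an AF whose weakly admissible sets are exactly the models of the formula together with the empty set. This AF has constant treedepth, and deleting one argument makes it acyclic.

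Two consequences follow. First, every finite ABA framework translates in polynomial time into an AF plus at most one fact, with the same weakly admissible sets. Second, reasoning with weak admissibility is PSPACE-complete on AFs that have constant treedepth, hence constant treewidth, and are one deletion away from being acyclic.

## 1 Introduction

Computational argumentation offers a range of formalisms for reasoning with conflicting information. Abstract argumentation frameworks (AFs) (Dung 1995) have only attacks between single arguments. In assumption-based argumentation (ABA) (Bondarenko et al. 1997), several assumptions may be needed for one attack. In *non-flat* ABA, they may also derive further assumptions. Bipolar set-based AFs (BSAFs) capture both features (Berthold, Rapberger, and Ulbricht 2024).

Under the classical semantics, these features add expressive power. The standard measure is the *signature* of a semantics, that is, the collection of all families of extensions it can produce. The classical AF signatures obey strong restrictions (Dunne et al. 2015), some of which disappear with collective attacks (Dvořák, Fandinno, and Woltran 2019) and in ABA (Berthold, Rapberger, and Ulbricht 2023). There is also a gap in size. Unless the polynomial hierarchy collapses, non-flat ABA cannot be compiled into polynomial-size AFs from which admissibility can be read off in polynomial time (Lehtonen et al. 2024).

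*Weak admissibility* (Baumann, Brewka, and Ulbricht 2020a) demands defense only against attackers that are themselves acceptable in the *reduct*. Blümel, König, and Ulbricht (2024) lifted it to flat ABA. Berthold, Blümel, and Rapberger (2025) extended it to the non-flat case, motivated by the dependencies between assumptions that flat frameworks cannot state. A distinctive step in their reduct turns a support into a constraint made of attacks. This suggests asking whether, under weak admissibility, attacks can replace supports altogether. More generally, which constraints can attacks enforce?

We show that attacks between single arguments can enforce, at polynomial cost, every constraint that is decidable in polynomial space and is satisfied by the empty set. The realization is *exact* in the sense of Dvořák and Woltran (2011). Auxiliary arguments occur in no extension, so nothing is projected away.

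The closest earlier work is by Dvořák, Ulbricht, and Woltran (2022). They simulate quantifier alternation by nested reducts and prove that the non-trivial standard decision problems for weak admissibility are PSPACE-complete. They also identify easier graph classes and give an algorithm along strongly connected components. A hardness reduction preserves the answer to one query, whereas we prescribe the whole family of extensions. Moreover, our frameworks have bounded treewidth and bounded deletion distance to acyclic graphs. Either restriction alone makes classical admissible and preferred reasoning tractable (Dunne 2007; Dvořák, Pichler, and Woltran 2012; Dvořák, Ordyniak, and Szeider 2012). To the best of our knowledge, neither the signatures of the weak semantics nor their complexity on bounded treewidth were known.

Our contributions, all for finite frameworks, are the following.

- We show that three arguments and a Boolean circuit can impose an arbitrary constraint on the recursion behind weak admissibility. *(Section 4)*
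- We determine the AF signatures of all four weak semantics. *(Section 5)*
- We prove the universality theorem. The models of any quantified Boolean formula (QBF), together with $\emptyset$, are realized in polynomial time by an AF of constant treedepth in which one argument meets all cycles. PSPACE-completeness for these AFs follows. *(Section 6)*
- We translate non-flat ABA into AFs in polynomial time. The translation is exact for weak admissibility if $\emptyset$ is closed. It is exact for weakly preferred and weakly grounded semantics if an extension exists. These provisos are necessary. For weakly complete semantics, no exact translation exists even in the flat case. *(Section 7)*

The proofs are given in the appendix.

## 2 Background

All frameworks are finite. A *family* is a finite set of finite sets.

### 2.1 Bipolar Set-based Argumentation and ABA

A *BSAF* is a triple $F=(A,R,S)$ with arguments $A$, attacks $R\subseteq 2^A\times A$ and supports $S\subseteq 2^A\times A$. For $E\subseteq A$, let
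$$E^+=\{h\mid (T,h)\in R\text{ for some }T\subseteq E\},\qquad E^\oplus=E\cup E^+.$$
The set $E$ *attacks* $X$ if $E^+\cap X\ne\emptyset$, and is *conflict-free* if it does not attack itself. It is *closed* if $(T,h)\in S$ and $T\subseteq E$ imply $h\in E$. A support $(\emptyset,a)$ is a *fact*. An *AF* is a BSAF without supports in which all attacks have singleton tails. We treat an AF as a directed graph $(A,R)$.

An *ABA framework* (ABAF) $\mathcal D$ consists of a set $\mathcal L$ of atoms, rules $p\leftarrow q_1,\dots,q_m$ over $\mathcal L$, assumptions $\mathcal A\subseteq\mathcal L$, and a contrary $\overline a\in\mathcal L$ for each $a\in\mathcal A$. It is *flat* if no rule has an assumption as its head.

For $T\subseteq\mathcal A$, we write $T\vdash p$ if there is a finite derivation tree with root $p$ whose set of leaf labels is $T$ or $T\cup\{\top\}$. Here $\top$ stands for an empty rule body. The BSAF $F_{\mathcal D}$ has arguments $\mathcal A$, an attack $(T,h)$ whenever $T\vdash\overline h$, and a support $(T,h)$ whenever $T\vdash h$. It may be exponentially larger than $\mathcal D$.

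### 2.2 Weak Admissibility

We follow Berthold, Blümel, and Rapberger (2025). For BSAFs, we need the reduct only for closed, conflict-free sets.

**Definition 2.1.** Let $E$ be closed and conflict-free in $F=(A,R,S)$. The *reduct* $F^E=(A^E,R^E,S^E)$ is given by $A^E=A\setminus E^\oplus$ and
$$\begin{aligned}
R^E={}&\{(T\setminus E,h)\mid (T,h)\in R,\ T\cap E^+=\emptyset,\ h\in A^E\}\ \cup\\
&\{(T\setminus E,t)\mid (T,h)\in S,\ T\cap E^+=\emptyset,\ h\in E^+,\ t\in T\setminus E\},\\
S^E={}&\{(T\setminus E,h)\mid (T,h)\in S,\ T\cap E^+=\emptyset,\ h\in A^E\}.
\end{aligned}$$

In the second line we have made the condition $T\cap E^+=\emptyset$ explicit. It is needed for the tails to lie in $A^E$.

**Definition 2.2.** A set $E$ is *weakly admissible*, $E\in\mathit{adm}^w(F)$, if

1. $E$ is closed and conflict-free, and
2. there are no $(T,h)\in R$ and $E'\in\mathit{adm}^w(F^E)$ with $h\in E$, $T\cap E^+=\emptyset$ and $T\cap A^E\subseteq E'$.

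A weakly admissible set $E$ *weakly defends* $X$ if, for every closed set $Y$ that attacks $X$,

- $E$ attacks $Y$, or
- no $E'\in\mathit{adm}^w(F^E)$ satisfies $Y\subseteq E\cup E'$, and $X$ is contained in a weakly admissible set of $F$.

A weakly admissible set is *weakly complete* ($\mathit{com}^w$) if it weakly defends no proper superset. The *weakly preferred* sets ($\mathit{pref}^w$) are the maximal weakly admissible sets. The *weakly grounded* sets ($\mathit{grd}^w$) are the minimal weakly complete sets.

We let $\Sigma^w=\{\mathit{adm}^w,\mathit{com}^w,\mathit{pref}^w,\mathit{grd}^w\}$ and $\sigma(\mathcal D)=\sigma(F_{\mathcal D})$ for $\sigma\in\Sigma^w$.

For an AF, $F^E$ is the subgraph induced by $A\setminus E^\oplus$. We use this notation for every $E\subseteq A$, conflict-free or not. A conflict-free set $E$ is then weakly admissible iff no attacker of $E$ lies in $\bigcup\mathit{adm}^w(F^E)$. In particular, $\emptyset$ is weakly admissible in every AF. For weak defense in AFs, it suffices to consider singletons $Y$.

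We rely on modularization.

**Proposition 2.3** (Baumann, Brewka, and Ulbricht 2020b)**.** *Let $F=(A,R)$ be an AF, $E\in\mathit{adm}^w(F)$ and $X\subseteq A\setminus E^\oplus$. Then $X\in\mathit{adm}^w(F^E)$ iff $E\cup X\in\mathit{adm}^w(F)$.*

## 3 Weak Admissibility as a Game

Suppose that two players take turns choosing a non-empty conflict-free set and replacing the current AF by its reduct. A player who cannot move loses. This game describes weak admissibility.

**Definition 3.1.** An AF $F$ is *dead* if $\mathit{adm}^w(F)=\{\emptyset\}$. A *move* of $F$ is a non-empty conflict-free set $X$. It is *winning* if $F^X$ is dead.

The empty AF and the directed 3-cycle are dead. An AF with an unattacked argument is not dead. Hence an acyclic AF is dead only if it is empty.

The next statement rephrases the reduct characterization of weakly preferred semantics by Baumann, Brewka, and Ulbricht (2020b).

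**Proposition 3.2.** *The winning moves of an AF $F$ are its non-empty weakly preferred sets. Consequently,*

1. *$F$ is dead iff it has no winning move;*
2. *$\bigcup\mathit{adm}^w(F)$ is the union of the winning moves of $F$;*
3. *a conflict-free set $E$ is weakly admissible iff no winning move of $F^E$ attacks $E$ in $F$.*

Weak completeness has a simple description as well. For a family $\mathbb S$, let
$$\mathit{up}_{\mathbb S}(E)=\bigcup\{E'\in\mathbb S\mid E\subseteq E'\}.$$

**Proposition 3.3.** *Let $F$ be an AF and $\mathbb S=\mathit{adm}^w(F)$. A set $E\in\mathbb S$ is weakly complete iff every argument in $\mathit{up}_{\mathbb S}(E)\setminus E$ has an attacker in $\mathit{up}_{\mathbb S}(E)$. In particular, $\mathit{pref}^w(F)\subseteq\mathit{com}^w(F)$. If $\bigcup\mathbb S$ is conflict-free, then $\mathit{com}^w(F)=\mathit{grd}^w(F)=\mathit{pref}^w(F)$.*

## 4 Compiling Constraints into Attacks

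We begin by replacing one collective support with attacks.

**Example 4.1.** Consider the BSAF with arguments $a,b,d$, no attacks, and the support $(\{a,b\},d)$. All sets except $\{a,b\}$ are weakly admissible.

To obtain the same family from an AF, add arguments $a',b',g$ with
$$a\to a'\to g,\qquad b\to b'\to g,\qquad d\to g.$$
If we read the new arguments as NOR gates, then $g$ is true exactly when the support is violated. Now add a 3-cycle $y\to z\to o\to y$. Let $z$ attack $a,b,d$, let each gate attack $o$, let $g$ attack $y$, and let $y$ attack $a,b,d$ and all gates.

The reduct for $\{a,b\}$ contains $d,g,y,z,o$. There, $\{z,g\}$ is a winning move, and it attacks $a$. Thus $\{a,b\}$ is rejected. The reduct for $\{a,b,d\}$ is the 3-cycle, so this set is accepted. Although $z$ wins in a reduct, we will see that no auxiliary argument is accepted in the whole AF.

The same construction enforces a constraint in every round of the game. To state this, we introduce games in which the constraint is part of the rules.

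**Definition 4.2.** A *switch game* $(G,\Lambda)$ consists of an AF $G=(M,B)$, whose arguments are called *switches*, and a family $\Lambda\subseteq2^M$. Subsets of $M$ are *states*, and those in $\Lambda$ are *legal*.

A *step* from a legal state $P$ is a non-empty conflict-free set $X\subseteq M\setminus P^\oplus$ with $P\cup X\in\Lambda$. By recursion on $|M\setminus P|$, a step $X$ is *winning* if $P\cup X$ is lost, and a legal state is *lost* if it has no winning step.

States need not be conflict-free. If $v$ attacks $u$ but not conversely, then $u$ can be played in one step and $v$ in a later step, but they cannot be played together.

A *circuit* over $M$ is an acyclic directed graph on $M\cup N$ with no edge into $M$ and with a distinguished output $g\in N$. The elements of $N$ are *gates*. Under a state $P$, a switch is true iff it lies in $P$, and a gate is true iff none of its predecessors is true. The circuit *guards* $\Lambda$ if $g$ is true exactly under the illegal states. Since NOR is functionally complete, every $\Lambda$ is guarded by some circuit.

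**Definition 4.3.** Let $G=(M,B)$ be an AF and $K$ a circuit over $M$ with gates $N$ and output $g$. The AF $F(G,K)$ has arguments $M\cup N\cup\{y,z,o\}$, where $y,z,o$ are new. Its attacks are the following:

- the attacks in $B$ and the edges of $K$;
- $z$ attacks $o$ and every switch;
- every gate attacks $o$;
- $o$ and $g$ attack $y$;
- $y$ attacks every argument other than $y$ and $o$.

If $G$ is acyclic, then $F(G,K)$ has no self-attacks and becomes acyclic when $y$ is deleted. A topological order lists $z$, then the switches, then the gates, and finally $o$.

Evaluating circuits by acyclic AFs is standard. So is punishing unintended moves in a game reduction (Schaefer 1978). Here $z$ punishes a player who enters an illegal state, and $y$ punishes a player who tampers with the circuit.

**Proposition 4.4.** *Let $(G,\Lambda)$ be a switch game, let $K$ guard $\Lambda$, and let $F=F(G,K)$. For every state $P$:*

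1. *If $P$ is illegal, then $F^P$ has a winning move that contains $z$.*
2. *If $P$ is legal, then the winning moves of $F^P$ are exactly the winning steps from $P$.*

## 5 The Signatures of the Weak Semantics

We first apply Proposition 4.4 with the desired extensions as the legal states. This lets us prescribe both the extensions and the attacks among their members.

**Theorem 5.1.** *Let $G$ be an AF and let $\mathbb S$ be a family of conflict-free sets of $G$ with $\emptyset\in\mathbb S$. If $K$ guards $\mathbb S$, then $\mathit{adm}^w(F(G,K))=\mathbb S$.*

Call $\mathbb S$ *$\sigma$-realizable* if $\sigma(F)=\mathbb S$ for some AF $F$.

**Theorem 5.2.** *Let $\mathbb S$ be a family.*

1. *$\mathbb S$ is $\mathit{adm}^w$-realizable iff $\emptyset\in\mathbb S$.*
2. *For $\sigma\in\{\mathit{pref}^w,\mathit{grd}^w\}$, $\mathbb S$ is $\sigma$-realizable iff it is a non-empty antichain under $\subseteq$.*
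3. *$\mathbb S$ is $\mathit{com}^w$-realizable iff it is non-empty and satisfies the following.*
   - **(C1)** *For all $E\in\mathbb S$ and $a\in\mathit{up}_{\mathbb S}(E)\setminus E$, there is $b\in\mathit{up}_{\mathbb S}(E)$ such that no member of $\mathbb S$ contains both $a$ and $b$.*
   - **(C2)** *If $\emptyset\notin\mathbb S$, then some $a_0\in\bigcup\mathbb S$ satisfies $a_0\notin\mathit{up}_{\mathbb S}(E)\setminus E$ for all $E\in\mathbb S$.*

For instance, $\{\{a,b\},\{a,d\},\{b,d\}\}$ is $\mathit{pref}^w$-realizable, although no AF has these classical preferred extensions (Dunne et al. 2015).

## 6 Universality

The AF in Theorem 5.1 is as large and as complicated as a circuit for $\mathbb S$. This does not give an efficient translation of ABA, where membership in $\mathbb S$ can be PSPACE-hard. We now let the game itself do the computation.

**Definition 6.1.** A *$(d,k)$-layout* of an AF assigns each argument to a node of a rooted tree with at most $d$ levels. Each node receives at most $k$ arguments. The two ends of every attack lie at the same node, or at two nodes one of which is an ancestor of the other.

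The class $\mathcal F_k$ consists of the AFs that have no self-attacks, have a $(3,k)$-layout, and can be made acyclic by deleting one argument.

An AF with a $(d,k)$-layout has treedepth at most $dk$, as one sees by replacing each node with a chain of its arguments. Its pathwidth and treewidth are therefore less than $dk$.

For a QBF $\Phi$ with free variables in $V$ and for $E\subseteq V$, let $\Phi(E)$ be its truth value when exactly the variables in $E$ are true.

**Theorem 6.2 (Universality).** *There are a constant $k_0$ and a polynomial-time algorithm that, given a finite set $V$ and a prenex QBF $\Phi$ with free variables in $V$, returns an AF $F\in\mathcal F_{k_0}$ with*
$$\mathit{adm}^w(F)=\{E\subseteq V\mid\Phi(E)\text{ is true}\}\cup\{\emptyset\}.$$
*Moreover, $\mathit{com}^w(F)=\mathit{grd}^w(F)=\mathit{pref}^w(F)$ consists of the maximal members of this family.*

### 6.1 The Construction

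Bounded treedepth prevents us from wiring each variable to its occurrences. It even rules out long paths. We therefore identify a variable by a *time*. In round $t$, a player announces the value of $x_t$ to all clauses at once. Every occurrence of $x_t$ has a private timer that counts the rounds and records the $t$-th announcement.

**Normal form.** Let $V=\{a_1,\dots,a_n\}$. By adding the disjunct $\bigwedge_i\neg a_i$ to the matrix, we may assume that $\Phi(\emptyset)$ is true. We convert the matrix to 3-CNF using innermost existential variables, and insert dummy variables. Then $\Phi(E)$ is the value of
$$Q_{n+1}x_{n+1}\cdots Q_rx_r\ \psi(x_1,\dots,x_r),$$
where, for $i\le n$, we set $x_i=1$ iff $a_i\in E$. Here $r>n$ is even, $Q_t=\forall$ for odd $t$, and $Q_t=\exists$ for even $t$. The formula $\psi$ has at least one clause, and each clause has one to three literals.

**Timers.** There is one timer with *due time* $i$ for each $a_i$. There is also one timer with due time $t$ for each occurrence of a literal $x_t$ or $\neg x_t$ in $\psi$. A timer with due time $t$ has $r$ *tokens* of its own, of three *kinds*: $t-1$ *early* tokens, one *key*, and $r-t$ *late* tokens.

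**Switches.** Each token $j$ has seven switches: $u_j^{\pi,\beta}$ for $\pi,\beta\in\{0,1\}$, two switches $v_j,w_j$, and a *marker* $m_j$. The remaining switches are $a_1,\dots,a_n$, a *start* switch $s$ and a *challenge* switch $c$. The AF $G_\Phi$ has the attacks
$$w_j\to v_j\to u_j^{\pi,\beta},\qquad s\to a_i,$$
and, in addition, $c$ attacks every switch other than $c$ and the markers. This AF is acyclic.

The *phase* of token $j$ in a state $P$ depends on which of its six non-marker switches lie in $P$:

| Switches in $P$ | Phase |
|---|---|
| none | idle |
| exactly $u_j^{\pi,\beta}$ | new |
| exactly $u_j^{\pi,\beta},v_j$ | old |
| exactly $u_j^{\pi,\beta},v_j,w_j$ | spent |

In the last three cases, the token has *parity* $\pi$ and *bit* $\beta$. For any other combination of switches, it has no phase.

**Legal states.** A state $P$ is *orderly* if it contains neither $c$ nor a marker and satisfies the following.

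- **(O1)** Every token has a phase.
- **(O2)** If $s\notin P$, all tokens are idle. If $s\in P$, every timer has a new token.
- **(O3)** There are $\pi,\beta$ such that all new tokens have parity $\pi$ and bit $\beta$, and all old tokens have parity $1-\pi$.
- **(O4)** Every timer with a spent token has an old token.
- **(O5)** In each timer, the key is idle if some early token is idle, and all late tokens are idle if the key is idle.
- **(O6)** If the key of the timer of $a_i$ is not idle, its bit is $1$ iff $a_i\in P$.
- **(O7)** If no token is idle, every clause has a literal that becomes true when its variable is set to the bit of the key of that literal's timer.

A state $P$ is a *complaint* if $c\in P$ and some timer has new tokens $j,j'$ with $m_j\in P$ and $m_{j'}\notin P$. The family $\Lambda_\Phi$ consists of the orderly states and the complaints.

These conditions only ask which sorts of token are present in a timer. They never count tokens, and this keeps the circuit simple.

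**Lemma 6.3.** *There is a constant $k_0$, independent of $\Phi$, such that one can compute in polynomial time a circuit $K_\Phi$ that guards $\Lambda_\Phi$ and satisfies $F(G_\Phi,K_\Phi)\in\mathcal F_{k_0}$.*

The counting is left to the players. Call an orderly state *exact* if no timer has two new tokens. A player who produces an inexact orderly state loses to a complaint.

**Lemma 6.4.** *Every winning step from an exact state leads to an exact state.*

It remains to describe play among exact states. Let $E\subseteq V$ and $0\le\tau\le r$. For $\tau=0$, the only *configuration* for $E$ and the empty bit sequence is the state $E$, which is exact. For $\tau\ge1$, a *configuration for $(E;\beta_1,\dots,\beta_\tau)$* is an exact state $P$ such that

- $P\cap V=E$ and $s\in P$;
- every timer has exactly $\tau$ non-idle tokens, of which one is new and at most one is old;
- the key of a timer with due time $t$ is non-idle iff $t\le\tau$, and in that case its bit is $\beta_t$.

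For $\tau<r$, a bit $\beta$ is *allowed* after $(E;\beta_1,\dots,\beta_\tau)$ if both of the following hold:

- if $\tau+1\le n$, then $\beta=1$ iff $a_{\tau+1}\in E$;
- if $\tau+1=r$, then $\psi(\beta_1,\dots,\beta_\tau,\beta)$ is true.

**Lemma 6.5.** *Let $P$ be a configuration for $(E;\beta_1,\dots,\beta_\tau)$.*

1. *Let $X$ be a step from $P$ to an exact state. Then either $\tau=0$ and $X\subseteq V$, or $\tau<r$ and $P\cup X$ is a configuration for $(E;\beta_1,\dots,\beta_\tau,\beta)$ with $\beta$ allowed.*
2. *If $\tau<r$ and $\beta$ is allowed, then some step from $P$ leads to a configuration for $(E;\beta_1,\dots,\beta_\tau,\beta)$.*

Thus, playing $s$ from the state $E$ starts the evaluation game of $\Phi(E)$, with the player of $s$ in the universal role. That player wins iff $\Phi(E)$ is false. Since $s$ attacks all of $V$, the AF $F(G_\Phi,K_\Phi)$ rejects exactly the subsets of $V$ that falsify $\Phi$. Appendix D derives Theorem 6.2 in this way.

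### 6.2 Consequences for Succinctness and Complexity

We use the construction of Stockmeyer and Meyer (1973), with input bits left as free variables:

**(SM)** *For every language $L\in\mathrm{PSPACE}$, given a string $w$ and a number $n$ in unary, one can compute in polynomial time a prenex QBF with $n$ free variables that is true under $e\in\{0,1\}^n$ iff $(w,e)\in L$.*

This identifies exactly which families have small realizations.

**Corollary 6.6.** *Let $\emptyset\in\mathbb S_n\subseteq2^{\{1,\dots,n\}}$ for each $n$. There are polynomial-size AFs $F_n$ with $\mathit{adm}^w(F_n)=\mathbb S_n$ iff the characteristic vectors of the members of the $\mathbb S_n$ form a language in $\mathrm{PSPACE}/\mathrm{poly}$. In that case, the $F_n$ can be chosen in $\mathcal F_{k_0}$.*

It also follows that two standard routes to tractability fail, even in combination.

**Theorem 6.7.** *For each $\sigma\in\Sigma^w$, verification, credulous acceptance and existence of a non-empty extension are PSPACE-complete on $\mathcal F_{k_0}$. For $\sigma\ne\mathit{adm}^w$, so is skeptical acceptance.*

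Unless $\mathrm P=\mathrm{PSPACE}$, neither the deleted argument nor the third level of the layout can be dispensed with.

**Proposition 6.8.** *Fix $k$. Verification and credulous acceptance for $\mathit{adm}^w$ and $\mathit{pref}^w$ are decidable in polynomial time on acyclic AFs, and on AFs with a $(2,k)$-layout.*

## 7 Consequences for (Flat and Non-Flat) ABA

To apply Theorem 6.2 to ABA, we need an upper bound in terms of the size of $\mathcal D$ rather than that of $F_{\mathcal D}$.

**Proposition 7.1.** *For $\sigma\in\Sigma^w$, deciding whether $E\in\sigma(\mathcal D)$, given an ABAF $\mathcal D$ and a set $E$, is in PSPACE.*

**Theorem 7.2.** *For each $\sigma\in\Sigma^w$, one can compute from an ABAF $\mathcal D$, in polynomial time, an AF $F_\sigma\in\mathcal F_{k_0}$ with $\mathit{adm}^w(F_\sigma)=\sigma(\mathcal D)\cup\{\emptyset\}$. Moreover:*

1. *Let $\sigma=\mathit{adm}^w$. If no assumption is derivable from $\emptyset$, then $\sigma(F_\sigma)=\sigma(\mathcal D)$.*
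2. *Let $\sigma=\mathit{adm}^w$. If $\emptyset\vdash a$ for an assumption $a$, then adding the fact $(\emptyset,a)$ to $F_\sigma$ yields a BSAF $F'$ with $\sigma(F')=\sigma(\mathcal D)$.*
3. *Let $\sigma\in\{\mathit{pref}^w,\mathit{grd}^w\}$. If $\sigma(\mathcal D)\ne\emptyset$, then $\sigma(F_\sigma)=\sigma(\mathcal D)$.*

Forward chaining decides in polynomial time which of items 1 and 2 applies, and finds $a$. As far as the weakly admissible sets are concerned, all collective attacks and supports can therefore be traded for ordinary attacks and at most one fact.

The provisos in items 1 and 3 are necessary. In every AF, $\emptyset$ is weakly admissible, and weakly preferred and weakly grounded sets exist. Weakly complete semantics cannot be added to item 3.

**Example 7.3.** Consider the flat ABAF $\mathcal D$ with assumptions $a,b,d$, distinct contraries that are not assumptions, and rules
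$$\overline a\leftarrow b,d\qquad\overline b\leftarrow a,d\qquad\overline d\leftarrow a,b.$$
Each pair attacks the third assumption and is weakly admissible. It does not weakly defend $\{a,b,d\}$, because it is itself a closed, conflict-free attacker of that set. Hence each pair is weakly complete. So is $\emptyset$, since every assumption is attacked by a weakly admissible pair that $\emptyset$ does not attack.

Thus $\mathit{com}^w(\mathcal D)$ violates (C1) at $E=\emptyset$. By Theorem 5.2, no AF has the same weakly complete sets.

Supports cannot be eliminated in this way under classical or strong admissibility. This is visible in the example that Berthold, Blümel, and Rapberger (2025) use to refute the unique maximum principle. Although $\emptyset$ is closed there, the example has two maximal strongly admissible sets, which they show to be impossible in flat ABA. It also has admissible sets $\{a\}$, $\{b\}$ and $\{a,b,c,e\}$, while $\{a,b\}$ is not admissible. In flat ABA, a conflict-free union of admissible sets is always admissible.

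## 8 Conclusion

We have characterized the AF signatures of the four weak semantics. We have also shown that polynomial-size AFs realize exactly the $\mathrm{PSPACE}/\mathrm{poly}$ families containing $\emptyset$ as their weakly admissible sets, and that constant treedepth and one argument meeting all cycles suffice for this. Non-flat ABA remains the more natural modeling language. Up to polynomial size, however, the only thing it adds to the weakly admissible families is the ability to exclude $\emptyset$.

Our results also limit what decomposition can achieve. Splitting techniques are available for BSAFs under classical semantics (Berthold et al. 2026). For weak admissibility, small separators do not yield a polynomial-time algorithm unless $\mathrm P=\mathrm{PSPACE}$, despite modularization.

Several questions remain. We have not optimized $k_0$, and we do not know the least treewidth at which hardness begins. Our translation processes an ABAF as a whole, and we do not claim that it commutes with adding rules. Finally, it would be interesting to know whether other PSPACE-complete weak semantics, such as tenability (Andrews, San Mauro, and Spoerl 2026), remain hard on bounded treewidth.

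## A Omitted Proofs of Section 3

**Proof of Proposition 3.2.** Let $X$ be a winning move. Then $\bigcup\mathit{adm}^w(F^X)=\emptyset$, so $X$ is weakly admissible. If $X\subseteq X'\in\mathit{adm}^w(F)$, then $X'\setminus X$ lies in $F^X$, because $X'$ is conflict-free. By Proposition 2.3 it is weakly admissible there, and hence empty. So $X$ is weakly preferred.

Conversely, let $X\ne\emptyset$ be weakly preferred. Every $Y\in\mathit{adm}^w(F^X)$ gives $X\cup Y\in\mathit{adm}^w(F)$, so $Y=\emptyset$. Thus $X$ is winning.

Items 1 and 2 follow because every weakly admissible set is contained in a maximal one. Item 3 follows by applying item 2 to $F^E$. ∎

**Proof of Proposition 3.3.** Let $U=\mathit{up}_{\mathbb S}(E)$. By Proposition 2.3, $U=E\cup\bigcup\mathit{adm}^w(F^E)$. Each member of $U$ lies in a conflict-free superset of $E$, so there are no attacks between $E$ and $U$ in either direction.

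Suppose that $a\in U\setminus E$ has no attacker in $U$. Then $E\cup\{a\}$ has no attacker in $U$ and is contained in a weakly admissible set. So $E$ weakly defends it, and $E$ is not weakly complete.

Conversely, suppose that $E$ weakly defends $X\supsetneq E$, and let $a\in X\setminus E$. Under either alternative in the definition of weak defense, an attacker of $X$ lies outside $U$. It remains to show that $a\in U$.

If the second alternative applies to some attacker, then $X$ is contained in a weakly admissible set, so $a\in U$. Otherwise, $E$ attacks every attacker of $a$. As $E$ is conflict-free, it does not attack $a$. Hence $a$ is an unattacked argument of $F^E$, and again $a\in U$.

For the last two claims, note that $U=E$ iff $E$ is weakly preferred. If $\bigcup\mathbb S$ is conflict-free, the criterion holds only when $U=E$. The weakly complete sets then form an antichain, so all of them are weakly grounded. ∎

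## B Omitted Proofs of Section 4

**Proof of Proposition 4.4.** Switches attack only switches and gates. Thus $y,z,o$ belong to $F^P$ for every state $P$. Let $N_P$ be the set of gates that are true under $P$. None of them has a predecessor in $P$, so all of them belong to $F^P$.

(1) Let $P$ be illegal, so that $g\in N_P$. The set $Z=\{z\}\cup N_P$ is conflict-free. It attacks $o$ and all switches through $z$, and it attacks $y$ through $g$.

A false gate that belongs to $F^P$ has a true predecessor. This predecessor is not in $P$, so it is in $N_P$. Thus $Z$ attacks all other arguments of $F^P$. Its reduct is empty, and $Z$ is winning.

(2) Let $P$ be legal and let $X$ be a winning move of $F^P$. We first show that $X\subseteq M$. Write $H=(F^P)^X$ for the dead reduct.

*(Case 1: $y\in X$.)* Every other argument is in conflict with $y$, so $X=\{y\}$. Then $H$ consists of the unattacked argument $o$. Contradiction.

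*(Case 2: $X$ attacks $y$.)* The only attacker of $z$ is $y$. If $z\notin X$, then $z$ is an unattacked argument of $H$, which is impossible. So $z\in X$. Then $X$ contains neither $o$ nor a switch, and it must attack $y$ through $g$.

Now $H$ contains only gates. It is acyclic and dead, and hence empty. Therefore every gate outside $X$ has a predecessor in $P\cup X$. A gate in $X$ has no such predecessor, since it belongs to $F^P$ and $X$ is conflict-free. As $X$ contains no switch, induction along the circuit gives $X\cap N=N_P$. So $g$ is true under $P$, which contradicts the legality of $P$.

*(Case 3: $y$ belongs to $H$.)* Then $o\notin X$. If $X$ contains $z$ or a gate, then $o$ does not belong to $H$. In that case $y$ attacks every other argument of $H$, so $\{y\}$ is a winning move of $H$. This is impossible. Hence $X\subseteq M$.

We finish by induction on $|M\setminus P|$. The moves of $F^P$ contained in $M$ are the non-empty conflict-free sets of switches outside $P^\oplus$. For such a move $X$, we have $(F^P)^X=F^{P\cup X}$.

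If $P\cup X$ is illegal, this AF is not dead, by (1). If $P\cup X$ is legal, the induction hypothesis and Proposition 3.2 show that it is dead iff $P\cup X$ is lost. So $X$ is a winning move iff it is a winning step. ∎

## C Omitted Proofs of Section 5

**Proof of Theorem 5.1.** Let $G=(M,B)$ and $F=F(G,K)$. We apply Propositions 3.2 and 4.4 with $\Lambda=\mathbb S$. Since $\emptyset$ is legal and $F^\emptyset=F$, all winning moves of $F$ are contained in $M$. Hence so are all weakly admissible sets.

Let $E\subseteq M$. If $E\notin\mathbb S$, then $E\neq\emptyset$, and $F^E$ has a winning move containing $z$. This move attacks $E$, so $E$ is not weakly admissible.

If $E\in\mathbb S$, then $E$ is conflict-free. Every winning move $X$ of $F^E$ is a step, so $E\cup X$ belongs to $\mathbb S$ and is conflict-free. Thus $X$ does not attack $E$, and $E$ is weakly admissible. ∎

**Proof of Theorem 5.2.** (1) The empty set is weakly admissible in every AF. For the converse, apply Theorem 5.1 to the AF on $\bigcup\mathbb S$ without attacks.

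(2) Weakly preferred sets exist, and they are weakly complete by Proposition 3.3. So both semantics yield non-empty antichains. Conversely, let $\mathbb S$ be a non-empty antichain, and realize $\mathbb S\cup\{\emptyset\}$ as in (1). Its maximal members form $\mathbb S$, and $\bigcup\mathbb S$ is conflict-free. Proposition 3.3 gives the claim for both semantics.

(3) ($\Rightarrow$) Let $\mathbb S=\mathit{com}^w(F)$. Since $\mathit{pref}^w(F)\subseteq\mathbb S\subseteq\mathit{adm}^w(F)$, the family $\mathbb S$ is non-empty and $\mathit{up}_{\mathbb S}=\mathit{up}_{\mathit{adm}^w(F)}$. For (C1), let $b$ be the attacker of $a$ provided by Proposition 3.3.

If $\emptyset\notin\mathbb S$, the same proposition, applied to $\emptyset$, gives an argument $a_0\in\bigcup\mathbb S$ with no attacker in $\bigcup\mathbb S$. This argument cannot lie in $\mathit{up}_{\mathbb S}(E)\setminus E$ for a weakly complete $E$. This proves (C2).

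($\Leftarrow$) Define an AF $G$ on $\bigcup\mathbb S$ by letting $b$ attack $a$ iff no member of $\mathbb S$ contains both. If $\emptyset\notin\mathbb S$, choose $a_0$ as in (C2) and delete all attacks on $a_0$. The members of $\mathbb S$ are conflict-free in $G$. Theorem 5.1 gives an AF $F$ with $\mathit{adm}^w(F)=\mathbb S\cup\{\emptyset\}$ that has $G$ as an induced subgraph.

Let $E\in\mathbb S$ and $a\in\mathit{up}_{\mathbb S}(E)\setminus E$. By (C2), no attack on $a$ was deleted. By (C1), $a$ has an attacker in $\mathit{up}_{\mathbb S}(E)$. So $E$ is weakly complete by Proposition 3.3. If $\emptyset\notin\mathbb S$, then $a_0$ shows that $\emptyset$ is not weakly complete. Hence $\mathit{com}^w(F)=\mathbb S$. ∎

## D Omitted Proofs of Section 6

**Proof of Lemma 6.3.** We use the following tree.

- The root holds $s,c,y,z,o$.
- There is a middle node for each $a_i$. It holds $a_i$ and owns the timer of $a_i$.
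- There is a middle node for each clause. It owns the timers of the at most three literals of that clause.
- Each token has a leaf below the node that owns its timer. The leaf holds the seven switches of the token.

All attacks of $G_\Phi$ respect this tree. So do all attacks involving $y,z,o$, wherever the gates are placed.

Any Boolean function of a bounded number of inputs can be computed with a bounded number of gates. A disjunction of any number of inputs needs only two gates. We build $K_\Phi$ from such pieces.

*(Leaves.)* The seven switches of a token have $128$ possible patterns. For each pattern, we compute at the leaf whether the token shows it.

*(Middle nodes.)* For each timer owned by the node, each of the three kinds and each pattern, we compute whether some token of that timer and kind shows that pattern. These are at most $9\cdot128$ disjunctions of gates at the children. Together with $a_i$, if present, they determine the following fourteen statements about the timers of the node:

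- some token has no phase;
- some marker is in the state;
- some token is idle;
- some token is not idle;
- some timer has no new token;
- some token is new with parity $\pi$ and bit $\beta$ (four statements);
- some token is old with parity $\pi$ (two statements);
- (O4), (O5) or (O6) is violated;
- the node belongs to a clause, and no literal of the clause is made true by the bit of its key;
- some timer has a new token whose marker is in the state and a new token whose marker is not.

If a key has no phase, the two statements that refer to bits of keys may be given any value, since (O1) already fails. We compute all fourteen statements at the middle node.

*(Root.)* For each statement, we take its disjunction over all middle nodes. These fourteen values, together with $s$ and $c$, determine whether the state is orderly and whether it is a complaint. We compute the output $g$ from them.

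Each node holds a number of gates bounded by an absolute constant. Each edge of the circuit stays within a node or leads to its parent. This gives a $(3,k_0)$-layout, and the construction takes polynomial time. The other requirements of $\mathcal F_{k_0}$ hold because $G_\Phi$ is acyclic. ∎

**Proof of Lemma 6.4.** We first show that an orderly state $P$ that is not exact is not lost. Some timer has two new tokens $j\ne j'$, so $P\cup\{c,m_j\}$ is a complaint. Choose a maximal set $W$ of markers such that $P'=P\cup\{c\}\cup W$ is a complaint. The switch $c$ and the markers are not in $P$ and are unattacked in $G_\Phi$. Hence $\{c\}\cup W$ is a step from $P$.

A step from $P'$ could contain only markers, since $c$ attacks all other switches. The resulting state would not be orderly, as it contains $c$. By maximality of $W$, it would not be a complaint either. So $P'$ has no step and is lost. Thus $P$ is not lost.

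Now let $P$ be exact and let $X$ be a step from $P$. If $c\in X$, then all other members of $X$ are markers, so no phase changes. Then $P\cup X$ is neither a complaint nor orderly, which is impossible. Hence $c\notin X$, and $P\cup X$ is orderly. If $X$ is winning, then $P\cup X$ is lost, and so it is exact by the first part. ∎

**Proof of Lemma 6.5.** (1) Let $P'=P\cup X$ be exact. Then $X$ contains neither $c$ nor a marker. Both states satisfy (O1), and $X$ is conflict-free. So every token either keeps its phase or advances by exactly one place in the order idle, new, old, spent. Its parity and bit, once set, do not change.

If $\tau=0$ and $s\notin X$, then (O2) gives $X\subseteq V$. In all other cases $s\in P'$, and $X\cap V=\emptyset$ because $s$ attacks all of $V$. We claim that, in these cases, each timer changes as follows:

- exactly one idle token becomes new;
- the previously new token, if any, becomes old;
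- the previously old token, if any, becomes spent.

For $\tau=0$, this follows from (O2) and exactness.

Let $\tau\ge1$, and let $\pi$ be the parity of the new tokens in $P$. The old tokens in $P$ have parity $1-\pi$. Since $X\ne\emptyset$, some token advances. Consider its timer, and suppose that the new token of this timer stays new. By exactness of $P'$, no idle token of the timer advances. So the advancing token is its only old token. In $P'$ the timer then has a spent token and no old token, contrary to (O4).

Hence the new token of this timer becomes old, and $P'$ has an old token of parity $\pi$. By (O3), all old tokens in $P'$ have parity $\pi$, and all new tokens in $P'$ have parity $1-\pi$. Therefore, in *every* timer, the tokens that were new or old in $P$ have advanced. By (O2) and exactness, exactly one idle token of each timer has become new. This proves the claim.

In particular, $\tau<r$. By (O3), the new tokens of $P'$ share a bit $\beta$. Each timer now has $\tau+1$ non-idle tokens, of which one is new and at most one is old.

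Consider a timer with due time $t$. By (O5), it has at least $t$ non-idle tokens if its key is non-idle, and at most $t-1$ otherwise. So its key is non-idle in $P'$ iff $t\le\tau+1$. If $t=\tau+1$, the key has just become new and has bit $\beta$. Thus $P'$ is a configuration for $(E;\beta_1,\dots,\beta_\tau,\beta)$. Conditions (O6) and (O7) show that $\beta$ is allowed.

(2) If $\tau=0$, let $\pi'=0$. Otherwise, let $\pi'$ be opposite to the parity of the new tokens in $P$. In each timer, select an idle token $j$: an early token if possible, otherwise the key if possible, and otherwise a late token.

Let $X$ consist of $u_j^{\pi',\beta}$ for each selected token $j$, of $v_j$ for each new token $j$, and of $w_j$ for each old token $j$. If $\tau=0$, also include $s$.

No member of $X$ belongs to $P$ or is attacked by $P$. The set $X$ is conflict-free, since it has at most one switch per token and contains neither $c$ nor a member of $V$. By construction, $P\cup X$ satisfies (O1)–(O5) and has exactly one new token per timer. The keys that become new are those with due time $\tau+1$.

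Condition (O6) holds for these keys because $\beta$ is allowed, and for the other keys because it held in $P$. Condition (O7) is vacuous unless $\tau+1=r$, and in that case it holds because $\beta$ is allowed. So $X$ is the required step. ∎

**Proof of Theorem 6.2.** Bring $\Phi$ into the normal form of Section 6.1, so that $\Phi(\emptyset)$ is true. Let $F=F(G_\Phi,K_\Phi)$. By Lemma 6.3, $F$ lies in $\mathcal F_{k_0}$ and is computable in polynomial time.

Fix $E\subseteq V$, and consider sequences $\vec\beta=(\beta_1,\dots,\beta_\tau)$ in which each bit is allowed after its predecessors. For $\tau\ge n$, let $\mathit{val}(\vec\beta)$ be the truth value of
$$Q_{\tau+1}x_{\tau+1}\cdots Q_rx_r\ \psi(\beta_1,\dots,\beta_\tau,x_{\tau+1},\dots,x_r).$$
For $\tau=n$, this equals $\Phi(E)$. For $\tau<n$, let $\mathit{val}(\vec\beta)=\Phi(E)$.

Let $\tau\le r-2$. Exactly one next bit is allowed if $\tau<n$, and both bits are allowed otherwise. Hence:

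$(*)$ For $\tau\le r-2$, $\mathit{val}(\vec\beta)$ is the conjunction of the values $\mathit{val}(\vec\beta,\beta)$ over the allowed bits $\beta$ if $\tau$ is even, and their disjunction if $\tau$ is odd.

*Claim.* For $1\le\tau\le r$, a configuration for $(E;\vec\beta)$ is lost iff either $\tau$ is even and $\mathit{val}(\vec\beta)$ is true, or $\tau$ is odd and $\mathit{val}(\vec\beta)$ is false.

By Lemmas 6.4 and 6.5, every winning step from such a configuration leads to a configuration with one more allowed bit, and every allowed bit can be played. We use downward induction on $\tau$.

- If $\tau=r$, there is no winning step, so the configuration is lost. Also, $r$ is even, and $\mathit{val}(\vec\beta)$ is true because $\beta_r$ was allowed.
- If $\tau=r-1$, all successor configurations are lost. So the configuration is lost iff no bit is allowed. Since $r>n$ and $Q_r=\exists$, this holds iff $\mathit{val}(\vec\beta)$ is false.
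- If $\tau\le r-2$ is even, the induction hypothesis shows that the configuration is lost iff no allowed extension has value false. By $(*)$, this holds iff $\mathit{val}(\vec\beta)$ is true.
- If $\tau\le r-2$ is odd, the configuration is lost iff no allowed extension has value true. By $(*)$, this holds iff $\mathit{val}(\vec\beta)$ is false.

This proves the claim.

Now consider the state $E$ itself. By Lemmas 6.4 and 6.5, a winning step from $E$ that is not contained in $V$ leads to a configuration for some $(E;\beta_1)$ with $\beta_1$ allowed, and therefore contains $s$. By Lemma 6.5(2) and the claim, such a step exists iff $\mathit{val}(\beta_1)$ is false for some allowed $\beta_1$. By $(*)$, this holds iff $\Phi(E)$ is false. Since $E$ is legal, Proposition 4.4 yields:

- (a) If $\Phi(E)$ is true, every winning move of $F^E$ is contained in $V$.
- (b) If $\Phi(E)$ is false, some winning move of $F^E$ contains $s$.

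We conclude with Proposition 3.2. By (a) for $E=\emptyset$, every weakly admissible set of $F$ is contained in $V$. The set $V$ is conflict-free in $F$. So (a) shows that $E\subseteq V$ is weakly admissible whenever $\Phi(E)$ is true. If $\Phi(E)$ is false, then $E\ne\emptyset$ and $s$ attacks $E$. By (b), $E$ is then not weakly admissible.

Finally, $\bigcup\mathit{adm}^w(F)\subseteq V$ is conflict-free. The statement on the other three semantics follows from Proposition 3.3. ∎

**Proof of Corollary 6.6.** Given the AFs $F_n$, use them as advice. Verifying weak admissibility is in PSPACE (Dvořák, Ulbricht, and Woltran 2022). Conversely, apply (SM) with the advice string for length $n$ as $w$, and then apply Theorem 6.2. ∎

**Proof of Theorem 6.7.** Membership holds for all AFs (Dvořák, Ulbricht, and Woltran 2022). For hardness, let $\Phi$ be a closed prenex QBF, and apply Theorem 6.2 with $V=\{a\}$ for a fresh variable $a$.

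If $\Phi$ is false, then $\sigma(F)=\{\emptyset\}$ for all $\sigma\in\Sigma^w$. If $\Phi$ is true, then $\mathit{adm}^w(F)=\{\emptyset,\{a\}\}$, and $\sigma(F)=\{\{a\}\}$ for the other three semantics. Each listed problem distinguishes the two cases, using the argument $a$ or the set $\{a\}$ where a query is needed. ∎

**Proof of Proposition 6.8.** Both classes are closed under reducts. By Proposition 3.2, it suffices to decide whether a given argument $a$ belongs to a winning move of a given AF $F=(A,R)$ from the class.

If $F$ is acyclic, a move is winning iff its reduct is empty. There is exactly one conflict-free set with an empty reduct, and it is computed along a topological order.

Suppose that $F$ has a $(2,k)$-layout. We find one by trying all root sets of size at most $k$ and taking the connected components of the remainder as leaves. Move $a$ to the root, and number the arguments within each leaf. The *type* of a leaf records its size, its internal attacks, and its attacks to and from each root argument. The number of types depends only on $k$.

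The *profile* of a set $Y\subseteq A$ records its intersection with the root. It also records, for each type and each $I\subseteq\{1,\dots,k\}$, how many leaves of that type meet $Y$ in exactly the positions $I$. Profiles of pairs $X\subseteq Y$ are defined in the same way, with pairs of position sets. For fixed $k$ there are polynomially many profiles, and we can list a representative of each. Two sets, or two pairs, with the same profile are related by an automorphism of $F$ that fixes every root argument.

Process the profiles of sets $Y$ in order of increasing $|Y|$. The subgraph induced by $Y$ is dead iff there is no non-empty conflict-free $X\subseteq Y$ such that $Y\setminus X^\oplus$ induces a dead subgraph. To decide this, it suffices to test one representative of each pair profile whose second component has the profile of $Y$. The results for the smaller sets are already known.

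Finally, test the representatives of the pairs $X\subseteq A$ with $a\in X$. ∎

## E Omitted Proofs of Section 7

**Proof of Proposition 7.1.** We first decide $T\vdash p$. Consider a smallest derivation tree, and associate with each node the set of assumptions at the leaves of its subtree. These sets are non-increasing along each branch. No two nodes on a branch have both the same label and the same set, since otherwise the lower subtree could replace the upper one. So the height is at most $|\mathcal L|(|\mathcal A|+1)+1$.

A recursive search that receives a label, a leaf set and a height bound, and tries all rules and all leaf sets for the children, therefore needs only polynomial space. Thus we can test attacks and supports of $F_{\mathcal D}$ without constructing it.

We represent an iterated reduct of $F_{\mathcal D}$ by the sequence $(E_1,\dots,E_i)$ of sets used to form it. By Definition 2.1, membership among its arguments, attacks and supports can be decided by looping over assumptions and sets of assumptions, with calls to the same tests for $(E_1,\dots,E_{i-1})$. This takes space polynomial in $i$ and the size of $\mathcal D$. The same holds for closedness and conflict-freeness.

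To test weak admissibility of $E$ in such a reduct, we follow Definition 2.2. If $E=\emptyset$, its second condition is vacuous. Otherwise, all recursive calls concern a reduct with fewer arguments. So the recursion has depth at most $|\mathcal A|+1$, and each level stores polynomially many bits.

The other three semantics are obtained from weak admissibility in $F_{\mathcal D}$ and its reducts by a fixed number of further quantifiers over sets of assumptions. They can therefore be verified in polynomial space as well. ∎

**Proof of Theorem 7.2.** By Proposition 7.1 and (SM), we can compute in polynomial time a QBF with free variables $\mathcal A$ whose models are the members of $\sigma(\mathcal D)$. Theorem 6.2 then yields $F_\sigma$. Its arguments include $\mathcal A$.

(1) If no assumption is derivable from $\emptyset$, then $\emptyset$ is closed in $F_{\mathcal D}$. It is also conflict-free, and the second condition of Definition 2.2 is vacuous. So $\mathit{adm}^w(\mathcal D)$ already contains $\emptyset$.

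(2) The closed sets of $F'$ are those that contain $a$. Let $E$ be such a set, and let it be conflict-free. Then $a\notin E^+$, and $a$ is not an argument of the reduct. So the fact contributes neither an attack nor a support to $(F')^E$, which therefore equals $(F_\sigma)^E$. Hence
$$\mathit{adm}^w(F')=\{E\in\mathit{adm}^w(F_\sigma)\mid a\in E\}.$$
Every member of $\mathit{adm}^w(\mathcal D)$ is closed and thus contains $a$. The right-hand side is therefore $\mathit{adm}^w(\mathcal D)$.

(3) The family $\sigma(\mathcal D)$ is a non-empty antichain. It thus consists of the maximal members of $\sigma(\mathcal D)\cup\{\emptyset\}$. By the last statement of Theorem 6.2, $\sigma(F_\sigma)=\sigma(\mathcal D)$. ∎
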